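# Restarted GMRES Methods for Least Squares Problems: Which Preconditioners Guarantee Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Hayami apply GMRES to a real least squares problem $\min\|b-Ax\|$, with $\operatorname{rank}A=n$, through $AB$ (method 1) or $BA$ (method 2). They prove that, for $B$ of rank $n$ and without restarts, both methods always succeed exactly when $B=CA^{\mathrm T}$ with $C$ nonsingular. For every restart length $k$, we determine the matrices $C$ that give convergence, in exact arithmetic, for all $A$ of full column rank, all right-hand sides and all initial guesses. For method 1 and $2\le k<n$, the condition is that $C$ is nonsingular and either is symmetric or has a semidefinite symmetric part. For method 2 and $k<n$, it is that $C$ is a nonzero multiple of the identity. If a nonsingular $C$ violates the respective condition, the method stalls on an open set of problems under every restart schedule with cycles shorter than $n$. We also give the exact conditions for rank-deficient problems, and for diagonal scaling with prescribed column norms.

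*Key words:* least squares problems, restarted GMRES, preconditioning, stagnation, diagonal scaling

## 1. Introduction

We study the iterative solution of

$$\min_{x\in\mathbf R^n}\|b-Ax\|,\qquad A\in\mathbf R^{m\times n},\tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise, $m\ge n$ and $\operatorname{rank}A=n$. Arithmetic is exact.

Ito and Hayami [6] apply GMRES [10] to (1.1) by means of a matrix $B\in\mathbf R^{n\times m}$, using either $AB$ (method 1) or $BA$ (method 2). Their main result [6, Corollary 3.6] assumes $\operatorname{rank}B=n$. It states that each method, run without restarts, solves (1.1) for all $b$ and all initial guesses if and only if

$$B=CA^{\mathrm T}\tag{1.2}$$

with $C$ nonsingular. Their algorithms are restarted every $k$ steps, but this theorem does not cover restarts.

The requirement that $C$ be nonsingular does not involve $A$. We find what must replace it when the methods are restarted. Call $C$ *definite* (*semidefinite*) if $C+C^{\mathrm T}$ is positive or negative definite (semidefinite), and *scalar* if it is a multiple of the identity. We prove that convergence for all $A$ of rank $n$, all $b$ and all initial guesses holds exactly under the conditions of Table 1.

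**Table 1.** Necessary and sufficient conditions on $C$ (Theorems 3.8 and 3.10)

| Restart length | Method 1 | Method 2 |
|---|---|---|
| $k\ge n$ | nonsingular | nonsingular |
| $2\le k<n$ | nonsingular, and symmetric or semidefinite | nonzero scalar |
| $k=1<n$ | definite | nonzero scalar |

The first row is the theorem of [6]. Below it the two methods have different conditions, and raising $k$ from $2$ to $n-1$ admits no further $C$.

For method 2, and for method 1 with $k\ge2$, every excluded nonsingular $C$ fails on an open set of pairs $(A,b)$. This remains true when the cycle lengths are chosen adaptively below $n$ (Theorems 3.7 and 3.9). We then give the classification for every other rank of $A$ (Theorem 3.12). Finally we treat method 2 with diagonal scaling, the variant recommended in [6], in which $C$ depends on $A$ (Theorem 3.14).

The necessity statements concern guarantees over all $A$ in the stated class. For a particular $A$, short cycles may converge even when $C$ is excluded.

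## 2. Previous methods and results

### 2.1. The two methods

Angle brackets denote linear span, and $\mathcal R$, $\mathcal N$ denote range and null space. Let $r=b-Ax$. A *cycle of length $k$* replaces $x$ by $x+z$, where

$$z\in\langle Br,(BA)Br,\dots,(BA)^{k-1}Br\rangle$$

minimizes $\|r-Az\|$ in method 1 and $\|B(r-Az)\|$ in method 2. If there are several minimizers, any one may be taken. These are the GMRES($k$)-LS methods of [6], later called AB-GMRES($k$) and BA-GMRES($k$) [5].

We write $x^{(j)}$ and $r^{(j)}$ for the iterate and residual after $j$ cycles. A method *converges* if $x^{(j)}$ tends to a solution of (1.1).

For a square matrix $M$, a *GMRES cycle of length $k$* maps $s$ to $s^+=s-d$, where $d$ is the orthogonal projection of $s$ onto $\langle Ms,\dots,M^ks\rangle$.

### 2.2. Convergence without restarts

The theorem of [6] uses the analysis of singular systems by Brown and Walker [1], and has since been extended to arbitrary rank. Hayami, Yin and Ito [5] showed that, when $\mathcal R(B)=\mathcal R(A^{\mathrm T})$, method 1 always succeeds if and only if $\mathcal R(B^{\mathrm T})=\mathcal R(A)$. Jiao and Chen [7] state the criterion for method 1 without that hypothesis: $\mathcal R(AB)=\mathcal R((AB)^{\mathrm T})=\mathcal R(A)$.

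Morikuni and Hayami [9] showed that method 2 succeeds when $\mathcal R(B^{\mathrm T})=\mathcal R(A)$ and $\mathcal R(B)\cap\mathcal N(A)=\{0\}$. Sugihara and Hayami [12] use (1.2) with symmetric positive definite $C$ for singular systems. All these criteria concern the unrestarted methods.

### 2.3. Restarts and stagnation

Restarted GMRES converges for definite matrices [2]. Zhang and Oyanagi [15], [16] tied the convergence of their Orthomin-type least squares method to (1.2) with $C$ definite, and the case $k=1$ of Theorem 3.8 is essentially theirs. It is classical that two steps make progress for a nonsingular symmetric matrix. Simoncini and Szyld [11] give other sufficient conditions of this kind. The sufficiency in Table 1 is elementary, and our contribution is the necessity.

Zavorin, O'Leary and Elman [14] studied stagnation through step $n-1$. Embree [3] observed in small examples that stagnating residuals can attract nearby ones, which is the idea behind Lemma 3.4.

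Matrices with prescribed convergence curves were constructed for full GMRES in [4], for restarted GMRES in [13], and for left and right preconditioning in [8]. Those constructions do not restrict the preconditioned matrix to the forms $ACA^{\mathrm T}$ or $CA^{\mathrm T}A$ with $C$ given. Lemma 3.5 handles this restriction.

## 3. The restarted GMRES($k$)-LS methods

### 3.1. Preliminary lemmas

The form (1.2) remains necessary with restarts, and no assumption on $\operatorname{rank}B$ is needed.

**Lemma 3.1.** *Let $\operatorname{rank}A=n$. If either method converges for all $b$ from $x^{(0)}=0$, then $B=CA^{\mathrm T}$ for a unique $C$, and $C$ is nonsingular.*

*Proof.* If $Bb=0$, all iterates vanish, so $A^{\mathrm T}b=0$. Thus $\mathcal N(B)\subset\mathcal N(A^{\mathrm T})$. Since $\dim\mathcal N(B)\ge m-n=\dim\mathcal N(A^{\mathrm T})$, these spaces are equal. The rows of $B$ and of $A^{\mathrm T}$ are therefore two bases of the same space. □

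The next lemma allows any rank.

**Lemma 3.2.** *Let $A=QR$ have rank $\rho\ge1$, where $Q\in\mathbf R^{m\times\rho}$ has orthonormal columns and $R\in\mathbf R^{\rho\times n}$. Let $B=CA^{\mathrm T}$, and suppose that $H=RCR^{\mathrm T}$ is nonsingular.*

1. *In method 1, $s=Q^{\mathrm T}r$ undergoes GMRES cycles for $H$.*
2. *In method 2, $s=Br$ undergoes GMRES cycles for $BA$, which maps the $\rho$-dimensional space $\mathcal R(B)$ bijectively onto itself.*
3. *Each method converges if and only if its vectors $s^{(j)}$ tend to $0$. One cycle suffices if $k\ge\rho$.*

*Proof.* We have $AB=QHQ^{\mathrm T}$. In a cycle, $Az$ therefore ranges over $Q\langle HQ^{\mathrm T}r,\dots,H^kQ^{\mathrm T}r\rangle$, and $BAz$ ranges over $\langle (BA)Br,\dots,(BA)^kBr\rangle$. The matrix $CR^{\mathrm T}$ is injective, has range $\mathcal R(B)$, and satisfies $BA\,CR^{\mathrm T}=CR^{\mathrm T}H$. This proves 1 and 2.

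A vector $x$ solves (1.1) exactly when $Q^{\mathrm T}r=0$. Since $Br=CR^{\mathrm T}Q^{\mathrm T}r$, the conditions $Br^{(j)}\to0$ and $Q^{\mathrm T}r^{(j)}\to0$ are equivalent. All corrections lie in $\mathcal R(CR^{\mathrm T})$, so

$$x^{(j)}-x^{(0)}=CR^{\mathrm T}H^{-1}Q^{\mathrm T}(r^{(0)}-r^{(j)}).$$

This gives the equivalence in 3. The last assertion follows from the Cayley–Hamilton theorem. □

Sufficiency will follow from the next estimate, whose first part is from [2].

**Lemma 3.3.** *Let $M$ be nonsingular, let $\kappa=\|M\|\|M^{-1}\|$, and apply a GMRES cycle of length $k$ to $s$.*

1. *If $M$ is definite and $\mu=\min_{\|z\|=1}|z^{\mathrm T}Mz|$, then $\|s^+\|^2\le(1-\mu^2/\|M\|^2)\|s\|^2$.*
2. *If $k\ge2$ and $M$ is symmetric or semidefinite, then $\|s^+\|^2\le(1-1/(36\kappa^2))\|s\|^2$.*

*Proof.* Normalize $\|M\|=\|s\|=1$. Put $c=\|s-s^+\|$ and $t=\|Ms\|\in[1/\kappa,1]$. Then $\|s^+\|^2=1-c^2$, and

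$$|s^{\mathrm T}M^is|\le c\|M^is\|\le ct\qquad(1\le i\le k).$$

Taking $i=1$ proves 1. If $M$ is symmetric, taking $i=2$ gives $c\ge t$.

If $M$ is semidefinite, change its sign if necessary so that $S=(M+M^{\mathrm T})/2$ is positive semidefinite. Since $\|S\|\le1$, we have $\|Ss\|^2\le s^{\mathrm T}Ss\le ct$. Hence

$$t^2=2(Ss)^{\mathrm T}Ms-s^{\mathrm T}M^2s\le2t\sqrt{ct}+ct.$$

It follows that $c/t\ge(\sqrt2-1)^2>1/6$. □

We now give a criterion for stagnation that survives both perturbations and changes of the cycle length. Here $\|\cdot\|_1$ is the vector 1-norm or its induced matrix norm.

**Lemma 3.4.** *Let $n\ge2$, $M_*\in\mathbf R^{n\times n}$ and $s_*\ne0$. Let $p_1,\dots,p_{n-1}$ be real polynomials with $\deg p_i=i$ and $p_i(0)=0$. Suppose that the vectors $p_i(M_*)s_*$ are orthonormal and orthogonal to $s_*$, and that*

$$F_*=\big(s_*^{\mathrm T}p_i(M_*)p_j(M_*)s_*\big)_{i,j}\quad\text{satisfies}\quad\|F_*\|_1<\tfrac14 .$$

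*Then for each $\delta\in(0,1)$ there is an open neighborhood $\mathcal U$ of $(M_*,s_*)$ with the following property. For $(M,s^{(0)})\in\mathcal U$, every sequence of GMRES cycles for $M$ with lengths less than $n$ satisfies*

$$\|s^{(j)}\|>(1-\delta)\|s^{(0)}\|\qquad\text{for all }j\ge0.$$

*Such polynomials exist, in particular, if $s_*^{\mathrm T}M_*=0$ and $M_*s_*,\dots,M_*^{n-1}s_*$ are linearly independent.*

*Proof.* For a pair $(M,s)$, define

$$g_i=s^{\mathrm T}p_i(M)s,\qquad \Gamma_{ij}=(p_i(M)s)^{\mathrm T}p_j(M)s,\qquad F_{ij}=s^{\mathrm T}p_i(M)p_j(M)s,$$

and $\beta=\sum_i\|p_i(M)\|$. At $(M_*,s_*)$ we have $g=0$, $\Gamma=I$ and $F=F_*$. Choose $\tau>0$ so small that $\|s_*\|-\tau\ge(1-\delta)(\|s_*\|+\tau)$, and that

$$\|\Gamma-I\|_1\le\tfrac14,\qquad\|F\|_1\le\tfrac14,\qquad\beta\|g\|_1\le\tfrac1{32}$$

whenever $\|M-M_*\|<\tau$ and $\|s-s_*\|<\tau$.

Consider a cycle of length $k<n$ from such a pair. It gives $s^+=s-d$ with $d=\sum_ia_ip_i(M)s$, where $a_i=0$ for $i>k$ and $(\Gamma a)_i=g_i$ for $i\le k$. Expanding $(s-d)^{\mathrm T}p_i(M)(s-d)$ shows that the new value of $g$ is

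$$g^+=g-\Gamma a-Fa+h,\qquad h_i=d^{\mathrm T}p_i(M)d.\tag{3.1}$$

Put $\xi=(\Gamma-I)a$. For every $i$,

$$|(g-\Gamma a)_i|\le|g_i|-|a_i|+|\xi_i|.$$

For $i\le k$ this holds because the left side is zero and $a_i=g_i-\xi_i$. For $i>k$ it holds because $a_i=0$. Summing gives

$$\|g-\Gamma a\|_1\le\|g\|_1-\tfrac34\|a\|_1.$$

In particular, $\|a\|_1\le\frac43\|g\|_1$. Also $\|d\|\le2\|a\|_1$, since $\Gamma_{ii}\le\frac54$. Thus $\|h\|_1\le4\beta\|a\|_1^2\le\frac14\|a\|_1$, and (3.1) yields

$$\|g^+\|_1\le\|g\|_1-\tfrac14\|a\|_1\le\|g\|_1-\tfrac18\|d\|.$$

Consequently $\Phi=\|s-s_*\|+8\|g\|_1$ does not increase, whatever the length $k<n$. The open set

$$\mathcal U=\{(M,s):\|M-M_*\|<\tau,\ \Phi<\tau\}$$

contains $(M_*,s_*)$ and is invariant under all these cycles. Hence $\|s^{(j)}-s_*\|<\tau$ for all $j$, which gives the stated inequality.

For the last assertion, apply Gram–Schmidt to $M_*s_*,\dots,M_*^{n-1}s_*$. The resulting polynomials satisfy $s_*^{\mathrm T}p_i(M_*)=0$, so the orthogonality to $s_*$ holds and $F_*=0$. □

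The following construction produces such pairs for a prescribed $C$. It is an Arnoldi-type process in which the inner product is chosen along with the basis.

**Lemma 3.5.** *Let $n\ge2$, let $C$ be nonsingular, and let $y^{\mathrm T}v=1$. Suppose that $v$ and $u=C^{\mathrm T}y$ are linearly independent. Then there are bases $v_1,\dots,v_n$ and $w_1,\dots,w_n$ of $\mathbf R^n$ with $w_i^{\mathrm T}v_j=\delta_{ij}$, $v_1=v$, $v_n=u$, and*

$$Cw_j-v_{j+1}\in\langle v_1,\dots,v_j\rangle\qquad(1\le j\le n-2).\tag{3.2}$$

*If moreover $n\ge3$, $y^{\mathrm T}Cy=0$, and $Cy$ and $u$ are linearly independent, one can take $w_1=y$.*

*Proof.* Since $y^{\mathrm T}Cw=u^{\mathrm T}w$, we have $C(u^\perp)=y^\perp$.

Let $1\le j\le n-2$. Suppose that $v_1,\dots,v_j,u$ are independent, and that the vectors $w_i$ with $i<j$ satisfy (3.2), $w_i^{\mathrm T}u=0$, and $w_i^{\mathrm T}v_l=\delta_{il}$ for $l\le j$. This is true for $j=1$. Put

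$$\mathcal S=\langle v_1,\dots,v_j,u\rangle,\qquad\mathcal W=\{w:\ w^{\mathrm T}u=0,\ w^{\mathrm T}v_l=\delta_{jl}\ (l\le j)\}.$$

The set $\mathcal W$ is an affine hyperplane of $\langle v_1,\dots,v_{j-1},u\rangle^\perp$ that misses the origin, so it spans that space. Every $w\in u^\perp$ is brought into that space by subtracting $\sum_{i<j}(w^{\mathrm T}v_i)w_i$. Thus $\mathcal W$ and $w_1,\dots,w_{j-1}$ together span $u^\perp$.

Suppose that $C\mathcal W\subset\mathcal S$. Since $Cw_i\in\mathcal S$ for $i<j$, we obtain $y^\perp\subset\mathcal S$. But $\mathcal S$ also contains $v\notin y^\perp$, so $\mathcal S=\mathbf R^n$. This contradicts $\dim\mathcal S=j+1<n$.

We can therefore choose $w_j\in\mathcal W$ with $Cw_j\notin\mathcal S$, and set

$$v_{j+1}=Cw_j-\sum_{i\le j}(w_i^{\mathrm T}Cw_j)v_i.$$

Then $v_{j+1}\notin\mathcal S$ and $w_i^{\mathrm T}v_{j+1}=0$ for $i\le j$, so the induction continues. At the end, put $v_n=u$ and let $w_{n-1},w_n$ complete the dual basis.

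Under the additional hypotheses, $y^{\mathrm T}u=0$, so $y\in\mathcal W$ for $j=1$. If $Cy=\alpha v+\gamma u$, multiplication by $y^{\mathrm T}$ gives $\alpha=0$, contrary to the independence of $Cy$ and $u$. Hence $w_1=y$ is admissible. □

With these bases and $\varepsilon\ge0$, define

$$G_\varepsilon=\sum_{j<n}w_jw_j^{\mathrm T}+\varepsilon w_nw_n^{\mathrm T},\qquad M_\varepsilon=CG_\varepsilon .\tag{3.3}$$

The matrix $G_\varepsilon$ is symmetric, and it is positive definite for $\varepsilon>0$. We have $G_\varepsilon u=\varepsilon w_n$ and $M_\varepsilon v_j=Cw_j$ for $j<n$. Together with (3.2) and $C(u^\perp)=y^\perp$, these identities give the following.

- **(P1)** $y^{\mathrm T}M_\varepsilon=\varepsilon w_n^{\mathrm T}$ and $M_0u=0$.
- **(P2)** $\langle v,M_\varepsilon v,\dots,M_\varepsilon^{i-1}v\rangle=\langle v_1,\dots,v_i\rangle$ for $1\le i<n$.
- **(P3)** The vectors $M_\varepsilon v,\dots,M_\varepsilon^{n-1}v$ do not depend on $\varepsilon$ and form a basis of $y^\perp$.

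### 3.2. Method 1

We first identify the matrices $C$ to which the second part of Lemma 3.5 applies.

**Lemma 3.6.** *Let $n\ge3$, and let $C$ be nonsingular and neither symmetric nor semidefinite. Then there is a vector $y$ with $y^{\mathrm T}Cy=0$ such that $Cy$ and $C^{\mathrm T}y$ are linearly independent.*

*Proof.* Put $S=(C+C^{\mathrm T})/2$ and $T=C^{-1}C^{\mathrm T}$. If the assertion is false, every $y\ne0$ with $y^{\mathrm T}Sy=0$ is an eigenvector of $T$.

Since $S$ is indefinite, there are $y_1,y_2$ with $y_1^{\mathrm T}Sy_1=y_2^{\mathrm T}Sy_2=0$ and $y_1^{\mathrm T}Sy_2=1$. Write $Ty_i=\lambda_iy_i$. The space $\mathcal Z=\langle Sy_1,Sy_2\rangle^\perp$ is a complement of $\langle y_1,y_2\rangle$, and it is nonzero because $n\ge3$.

For $z\in\mathcal Z$ and $t\in\mathbf R$, put

$$y(t)=y_1+tz-\tfrac12t^2(z^{\mathrm T}Sz)y_2 .$$

Then $y(t)\ne0$ and $y(t)^{\mathrm T}Sy(t)=0$, so $y(t)$ is an eigenvector of $T$. Its eigenvalue is continuous in $t$ and lies in a finite set, so it always equals $\lambda_1$. Differentiating at $t=0$ gives $Tz=\lambda_1z$.

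Exchanging $y_1$ and $y_2$ gives $Tz=\lambda_2z$. Hence $\lambda_1=\lambda_2$ and $C^{\mathrm T}=\lambda_1C$, which forces $\lambda_1=\pm1$. Thus $C$ is symmetric or $S=0$, a contradiction. □

**Theorem 3.7.** *Let $m\ge n\ge3$ and $0<\delta<1$. Let $C$ be nonsingular and neither symmetric nor semidefinite. There is a nonempty open set of pairs $(A,b)$ with $\operatorname{rank}A=n$ on which method 1, with $B=CA^{\mathrm T}$, $x^{(0)}=0$ and any sequence of cycle lengths less than $n$, satisfies*

$$\|A(x^{(j)}-x_*)\|>(1-\delta)\|Ax_*\|>0\qquad\text{for all }j.$$

*Here $x_*$ is the solution of (1.1).*

*Proof.* Take $y$ from Lemma 3.6 and put $u=C^{\mathrm T}y$. The vectors $y$ and $C^{-1}u$ are independent, so we can choose $v$ with

$$v^{\mathrm T}y=1,\qquad v^{\mathrm T}C^{-1}u=0.\tag{3.4}$$

Since $y^{\mathrm T}u=0$, the vectors $u$ and $v$ are independent. Apply Lemma 3.5 with $w_1=y$. Then $G_\varepsilon v=y$ and $y^\perp=\langle v_2,\dots,v_n\rangle$.

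By (P2) and (P3), there are polynomials $p_i(\lambda)=\lambda q_i(\lambda)$ of degree $i$, independent of $\varepsilon$, such that

$$p_i(M_\varepsilon)v=v_{i+1}\qquad(1\le i\le n-1).$$

For $\varepsilon>0$, put $R=G_\varepsilon^{1/2}$, $H=RCR$ and $s=Rv$. Since $HR=RM_\varepsilon$, we have $p_i(H)s=Rv_{i+1}$. By (3.3), the vectors

$$s,\quad p_1(H)s,\ \dots,\ p_{n-2}(H)s,\quad\varepsilon^{-1/2}p_{n-1}(H)s$$

are orthonormal.

Let $F_\varepsilon$ be the matrix $F_*$ of Lemma 3.4 for $(H,s)$ and the polynomials $p_1,\dots,p_{n-2},\varepsilon^{-1/2}p_{n-1}$. By (P1),

$$s^{\mathrm T}p_i(H)p_j(H)s=y^{\mathrm T}p_i(M_\varepsilon)v_{j+1}=\varepsilon\,w_n^{\mathrm T}q_i(M_\varepsilon)v_{j+1}.$$

As $\varepsilon\to0$, all entries of $F_\varepsilon$ other than the last diagonal entry are therefore $O(\varepsilon^{1/2})$. The last one is $w_n^{\mathrm T}q_{n-1}(M_\varepsilon)u$. It tends to $q_{n-1}(0)$, because $M_0u=0$ and $w_n^{\mathrm T}u=1$.

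To evaluate this limit, put $z=q_{n-1}(M_0)v$. Then $CG_0z=p_{n-1}(M_0)v=u$. Using $y^{\mathrm T}M_0=0$ and (3.4), we obtain

$$q_{n-1}(0)=y^{\mathrm T}z=v^{\mathrm T}G_0z=v^{\mathrm T}C^{-1}u=0.$$

Thus $F_\varepsilon\to0$. Fix $\varepsilon>0$ with $\|F_\varepsilon\|_1<\frac14$, and let $\mathcal U$ be the neighborhood of $(H,s)$ given by Lemma 3.4.

For $A$ of rank $n$, put $R_A=(A^{\mathrm T}A)^{1/2}$ and $Q_A=AR_A^{-1}$. The map $(A,b)\mapsto(R_ACR_A,\,Q_A^{\mathrm T}b)$ is continuous. It takes the value $(H,s)$ at $(QR,Qs)$, for any $Q\in\mathbf R^{m\times n}$ with orthonormal columns. The preimage of $\mathcal U$ is therefore open and nonempty. The assertion follows from Lemma 3.2 and $\|Q_A^{\mathrm T}r\|=\|A(x-x_*)\|$. □

This gives the classification for method 1.

**Theorem 3.8.** *Let $m\ge n$, $k\ge1$ and $C\in\mathbf R^{n\times n}$. Method 1 with $B=CA^{\mathrm T}$ and restart length $k$ converges for all $A\in\mathbf R^{m\times n}$ of rank $n$, all $b$ and all $x^{(0)}$ if and only if $C$ is nonsingular and at least one of the following holds:*

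1. *$k\ge n$;*
2. *$k\ge2$, and $C$ is symmetric or semidefinite;*
3. *$C$ is definite.*

*Proof.* Nonsingularity, symmetry, semidefiniteness and definiteness pass from $C$ to $H=RCR^{\mathrm T}$. Sufficiency therefore follows from Lemmas 3.2 and 3.3.

Conversely, $C$ must be nonsingular by Lemma 3.1. Suppose that none of the three conditions holds. If $k\ge2$, then $n\ge3$ and Theorem 3.7 shows that convergence fails. If $k=1$, choose $y\ne0$ with $y^{\mathrm T}Cy=0$, any $A$ of rank $n$, and $b$ with $A^{\mathrm T}b=y$. Then $s=Q^{\mathrm T}b\ne0$ satisfies $s^{\mathrm T}Hs=0$, so $s^+=s$. □

### 3.3. Method 2

For method 2, the construction applies to every nonsingular $C$ that is not scalar, including symmetric positive definite ones.

**Theorem 3.9.** *Let $m\ge n\ge2$ and $0<\delta<1$. Let $C$ be nonsingular and not scalar. There is a nonempty open set of pairs $(A,b)$ with $\operatorname{rank}A=n$ on which method 2, with $B=CA^{\mathrm T}$, $x^{(0)}=0$ and any sequence of cycle lengths less than $n$, satisfies*

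$$\|Br^{(j)}\|>(1-\delta)\|Bb\|>0\qquad\text{for all }j.\tag{3.5}$$

*Proof.* Choose a unit vector $y$ that is not an eigenvector of $C^{\mathrm T}$, and apply Lemma 3.5 with $v=y$. By (P1) and (P3), $y^{\mathrm T}M_0=0$ and the vectors $M_0y,\dots,M_0^{n-1}y$ are independent. Lemma 3.4 gives a neighborhood $\mathcal U$ of $(M_0,y)$.

The set of pairs $(A,b)$ with $\operatorname{rank}A=n$ and $(CA^{\mathrm T}A,\,CA^{\mathrm T}b)\in\mathcal U$ is open. It is nonempty: take $A^{\mathrm T}A=G_\varepsilon$ with small $\varepsilon>0$, and solve $CA^{\mathrm T}b=y$. Lemma 3.2 completes the proof. □

**Theorem 3.10.** *Let $m\ge n$, $k\ge1$ and $C\in\mathbf R^{n\times n}$. Method 2 with $B=CA^{\mathrm T}$ and restart length $k$ converges for all $A\in\mathbf R^{m\times n}$ of rank $n$, all $b$ and all $x^{(0)}$ if and only if $C$ is nonsingular and either $k\ge n$ or $C$ is scalar.*

*Proof.* Necessity follows from Lemma 3.1 and Theorem 3.9. If $C$ is a nonzero scalar matrix, then $BA$ is definite. Sufficiency thus follows from Lemmas 3.2 and 3.3. □

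Theorems 3.8 and 3.10 combine as follows.

**Corollary 3.11.** *For nonsingular $C$, consider the least restart length that guarantees convergence on all problems of full column rank. For method 1 it is $1$, $2$ or $n$. For method 2 it is $1$ or $n$.*

### 3.4. Rank-deficient and underdetermined problems

**Theorem 3.12.** *Let $1\le\rho<n$, $\rho\le m$, $k\ge1$ and $C\in\mathbf R^{n\times n}$. Use $B=CA^{\mathrm T}$ and restart length $k$. Convergence for all $A\in\mathbf R^{m\times n}$ of rank $\rho$, all $b$ and all $x^{(0)}$ holds*

1. *for method 1 if and only if $C$ is definite;*
2. *for method 2 if and only if $C$ is definite and either $k\ge\rho$ or $C$ is scalar.*

*Proof.* If $C$ is definite, so is $H=RCR^{\mathrm T}$. If $C$ is also scalar, then $BA$ is definite on $\mathcal R(B)=\mathcal R(A^{\mathrm T})$. Lemmas 3.2 and 3.3 give sufficiency.

If $C$ is not definite, take $y\ne0$ with $y^{\mathrm T}Cy=0$. Since $\rho<n$, there is an $A$ of rank $\rho$ with $y\in\mathcal R(A^{\mathrm T})\subset(Cy)^\perp$. Choose $b$ with $A^{\mathrm T}b=y$. Then $ABb=ACy=0$. Starting from $x^{(0)}=0$, both methods keep the residual $b$, although $A^{\mathrm T}b\ne0$.

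It remains to treat method 2 when $k<\rho$ and $C$ is definite but not scalar. Choose $y$ such that $y$ and $C^{-\mathrm T}y$ are independent. As $\rho\ge2$, there is an $X\in\mathbf R^{n\times\rho}$ with orthonormal columns whose range contains both vectors. Then $N=X^{\mathrm T}C^{-\mathrm T}X$ is definite and not scalar.

Apply Theorem 3.9 in dimension $\rho$ to $N^{-\mathrm T}$. It gives a symmetric positive definite $G'$ and a vector $s$ whose images under GMRES cycles of length $k$ for $N^{-\mathrm T}G'$ do not tend to zero. Take any $Q\in\mathbf R^{m\times\rho}$ with orthonormal columns, and put

$$G=N^{-\mathrm T}G'N^{-1},\qquad A=QG^{1/2}X^{\mathrm T}C^{-\mathrm T},\qquad b=QG^{-1/2}s.$$

Then $A$ has rank $\rho$, $Bb=Xs$, and $BAX=XGN=XN^{-\mathrm T}G'$. Since $X$ is an isometry, method 2 does not converge from $x^{(0)}=0$. □

For underdetermined problems one may instead use $B=A^{\mathrm T}C$ [5]. The two methods then exchange their conditions.

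**Corollary 3.13.** *Let $m\le n$, $C\in\mathbf R^{m\times m}$ and $B=A^{\mathrm T}C$. Consider convergence with restart length $k$ for all $A$ of rank $m$, all $b$ and all $x^{(0)}$. It holds for method 1 exactly under the condition of Theorem 3.10, and for method 2 exactly under that of Theorem 3.8, with $m$ in place of $n$.*

*Proof.* A singular $C$ fails for $x^{(0)}=0$ and $0\ne b\in\mathcal N(C)$. Let $C$ be nonsingular, and write $A=RQ^{\mathrm T}$ with $R=(AA^{\mathrm T})^{1/2}$ and $Q^{\mathrm T}Q=I$. Corrections lie in $\mathcal R(A^{\mathrm T})$, on which $A$ is injective. Convergence is therefore equivalent to $r^{(j)}\to0$.

In method 1, $r$ undergoes GMRES cycles for $R^2C=C^{-\mathrm T}(C^{\mathrm T}R^2C)$. In method 2, $Q^{\mathrm T}Br=RCr$ undergoes GMRES cycles for $RCR$. Both $R$ and $C^{\mathrm T}R^2C$ range over all symmetric positive definite matrices. By Lemma 3.2, these are the families covered by Theorem 3.10 for $C^{-\mathrm T}$ and by Theorem 3.8 for $C$, respectively. Finally, $C^{-\mathrm T}$ is scalar exactly when $C$ is. □

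### 3.5. Incomplete QR decomposition and diagonal scaling

The IMGS($l$) process of [6] gives $A=\tilde Q\tilde R$, where $\tilde R$ is nonsingular and $\tilde Q$ need not have orthogonal columns. It sets

$$B=\tilde R^{-1}\tilde Q^{\mathrm T}=(\tilde R^{\mathrm T}\tilde R)^{-1}A^{\mathrm T}.$$

Here $C$ is symmetric positive definite, so method 1 converges for every $k$.

The fastest GMRES variant in the experiments of [6] is method 2 with $l=0$, that is,

$$B=(\operatorname{diag}(A^{\mathrm T}A))^{-1}A^{\mathrm T}.\tag{3.6}$$

Theorem 3.9 does not decide this case, because $C$ now prescribes the column norms of $A$. The same condition nevertheless holds within this smaller class.

**Theorem 3.14.** *Let $m\ge n>k\ge1$ and $\alpha_1,\dots,\alpha_n>0$. Method 2 with (3.6) and restart length $k$ converges for all $A$ of rank $n$ with column norms $\alpha_1,\dots,\alpha_n$, all $b$ and all $x^{(0)}$ if and only if $\alpha_1=\dots=\alpha_n$.*

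*If the norms are not all equal and $0<\delta<1$, some such pair $(A,b)$ has a neighborhood on which (3.5) holds for $x^{(0)}=0$ and every sequence of cycle lengths less than $n$.*

*Proof.* Equal norms make $C$ scalar, so Theorem 3.10 applies. Otherwise, put $D=\operatorname{diag}(\alpha_i)$, $\mathbf 1=(1,\dots,1)^{\mathrm T}$ and $f=D^2\mathbf 1$. After permuting columns, we may assume that $f_1\ne f_2$ and, if $n\ge3$, that $f_1\ne f_3$.

Let $e_i$ be the coordinate vectors. Define $P_t$ to have first row $e_2^{\mathrm T}$, last row $e_{n-1}^{\mathrm T}$, and $i$th row $(1-t)e_{i-1}^{\mathrm T}+te_{i+1}^{\mathrm T}$ for $1<i<n$. Then $P_t\mathbf 1=\mathbf 1$. We claim that

$$\mathbf 1,\ f,\ P_tf,\ \dots,\ P_t^{n-2}f\tag{3.7}$$

is a basis for all sufficiently small $t\ge0$.

For $t=0$ we use the standard eigenvector test for controllability. The eigenvalues of $P_0$ are $1$, $-1$ and, if $n\ge3$, $0$. The corresponding eigenspaces of $P_0^{\mathrm T}$ are spanned by $e_1+e_2$, $e_1-e_2$ and $e_1-e_3$. None of these vectors is orthogonal to both $\mathbf 1$ and $f$.

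The orthogonal complement of a proper $P_0$-invariant subspace contains an eigenvector of $P_0^{\mathrm T}$. Hence no such subspace contains both $\mathbf 1$ and $f$. The Cayley–Hamilton theorem on $\mathbf R^n/\langle\mathbf 1\rangle$ now proves the claim for $t=0$, and continuity of the determinant extends it to small $t$.

Fix such a $t\in(0,1)$. The matrix $P_t$ is stochastic and tridiagonal, with zero diagonal and positive sub- and superdiagonal. There is therefore a positive diagonal $E$ for which

$$J=E(I-P_t)E^{-1}$$

is symmetric. This $J$ is positive semidefinite, has unit diagonal and rank $n-1$, and satisfies $JE\mathbf 1=0$.

Put $M_*=D^{-1}JD$ and $s_*=DE\mathbf 1$. Then

$$s_*^{\mathrm T}M_*=0,\qquad M_*^is_*=D^{-1}E(I-P_t)^if .$$

By (3.7), the $n-1$ vectors $(I-P_t)^if$, $1\le i<n$, span $\mathcal R(I-P_t)$, which has dimension $n-1$. They are thus independent, and Lemma 3.4 gives a neighborhood $\mathcal U$ of $(M_*,s_*)$.

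For small $\varepsilon>0$, choose $A$ with $A^{\mathrm T}A=D((1-\varepsilon)J+\varepsilon I)D$, and $b$ with $Bb=s_*$. Then $A$ has rank $n$ and the prescribed column norms, and

$$(BA,Bb)=((1-\varepsilon)M_*+\varepsilon I,\ s_*)\in\mathcal U .$$

With $B$ given by (3.6), the pair $(BA,Bb)$ depends continuously on $(A,b)$. It therefore stays in $\mathcal U$ under small perturbations, and Lemma 3.2 gives (3.5). □

## 4. Examples

The following examples can be checked by hand.

First, an arbitrarily small loss of symmetry can stop method 1. For $\tau\ne0$, let

$$C=\begin{bmatrix}0&0&1\\ \tau&1&0\\1&0&0\end{bmatrix},\qquad A=\begin{bmatrix}1&0&0\\0&1&0\\0&-1&\tau\end{bmatrix},\qquad\text{so that}\qquad AB=\begin{bmatrix}0&0&\tau\\ \tau&1&-1\\0&-1&1\end{bmatrix}.$$

For $b=e_1$, both $ABb=\tau e_2$ and $(AB)^2b=\tau(e_2-e_3)$ are orthogonal to $b$. Method 1 with $k=2$ never leaves $x^{(0)}=0$. If the entry $\tau$ of $C$ is replaced by zero, the method converges for every nonsingular $A$ and every $b$, by Theorem 3.8.

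Next, take $n=2$ and the diagonal scaling (3.6). Let $\gamma$ be the cosine of the angle between the columns of $A$. Then

$$s^{\mathrm T}BAs=s_1^2+s_2^2+\gamma\Big(\frac{\alpha_1}{\alpha_2}+\frac{\alpha_2}{\alpha_1}\Big)s_1s_2 .$$

Method 2 with $k=1$ converges for all $b$ exactly when this form is definite, that is, when $|\gamma|(\alpha_1/\alpha_2+\alpha_2/\alpha_1)<2$. This holds for all $|\gamma|<1$ only if $\alpha_1=\alpha_2$. It fails for $\gamma=1/2$ and $\alpha_2=4\alpha_1$, although the column-normalized matrix then has condition number only $\sqrt3$.

## 5. Conclusions

We extended the criterion of Ito and Hayami to every restart length, by determining which $C$ in $B=CA^{\mathrm T}$ guarantee convergence for all real problems of a given rank in exact arithmetic.

For full column rank and nonsingular $C$, method 1 is either guaranteed by cycles of length at most two, or fails on an open set of problems for all cycles shorter than $n$. Method 2 fails in the same way unless $C$ is scalar. With diagonal scaling, such failures of method 2 occur for every prescribed list of column norms that are not all equal, whereas method 1 converges for every restart length.
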